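\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\bpara}[1]{\medskip\noindent{\bf #1}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PW}{\mathsf{PW}}
\newcommand{\Tm}{T_{\mathsf{max}}}
\newcommand{\Ppr}{\Psi_{\mathsf{pr}}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Folding Times in Modulo Event-Driven Sampling:\\ A Short Proof and a Threshold Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Modulo event-driven sampling (MEDS) folds a signal into a bounded range and then encodes it as a sequence of trigger times. The main theorem of Florescu and Bhandari on MEDS concerns a single fold. It states that thresholding nonuniform differences of order $N\geq2$ gives the sign of the fold, and gives its time to within one maximal trigger interval or half of one, provided that the filtered input stays below the threshold. We give a short, self-contained proof. One weighted-average identity replaces the sign-alternation induction, the minimax computation and the case analysis for the sign in the original argument. The threshold printed in the arXiv version of that work has one shifted index. With the index that the original argument needs, we prove every conclusion with the original constants. With the printed index, we prove every conclusion except the time bound in one of the three cases, and we show that this bound can fail for $N=3$ on finite MEDS records of arbitrary length.
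\end{abstract}

\begin{IEEEkeywords}
Divided differences, modulo sampling, thresholding, time encoding.
\end{IEEEkeywords}

\section{Introduction}

A time encoder represents a signal by the instants at which a circuit switches. A standard example is the asynchronous sigma-delta modulator (ASDM) \cite{LT}, which operates only while its input stays in a fixed range. Unlimited sampling \cite{BKR} deals with range limits by folding the signal before acquisition. Florescu and Bhandari \cite{FB} joined the two ideas in modulo event-driven sampling (MEDS). Their decoder first finds the folds and then undoes them. Their main result, \cite[Theorem~1]{FB}, is the guarantee for finding one fold.

\bpara{Bottleneck in the Existing Proof.} A fold affects at most $N$ consecutive differences of order $N$. One has to show that a detection occurs near each end of this block, and that the first detection has the right sign. The proof in \cite{FB} does so in three stages. It establishes three sign-alternation relations by induction on $N$ (Proposition~4). It then minimises the maximum of two piecewise linear functions by studying their monotonicity and crossing points (Lemma~2). That computation concerns absolute values, so the sign needs a further case analysis, in which a missed detection is converted into a bound on the position of the fold (proof of Theorem~1). None of these three computations is needed below.

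\bpara{Related Work.} The encoder, the estimator, the constants in the threshold and the decomposition \eqref{eq:convex} are due to \cite{FB}. We also keep the strategy of examining the two outermost indices at each end, which goes back to the result for uniform samples by Florescu, Krahmer and Bhandari \cite{FKB}. Divided differences of truncated powers are classical in spline theory \cite{dB}, and differences have been used to locate jumps of a derivative from uniform \cite{ACDD} and irregular \cite{SGM} samples. Bounding a maximum from below by a weighted average is the familiar easy half of minimax duality. More recently, Beckmann and Jeschke \cite{BJ} treated general folding transitions for uniform samples. We know of no earlier proof of the MEDS theorem other than the one in \cite{FB}.

\bpara{Contributions.} We work with a single fold and a filtered input that stays below the threshold, as in \cite[Theorem~1]{FB}.
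\begin{itemize}
\item We derive detection and sign together from the identity \eqref{eq:identity}, for all $N\geq2$. No result of \cite{FB} is assumed.
\item We correct one index in the threshold, from $k-1$ to $k+1$. The theorem then holds in full. With the printed index, the same proof gives everything except the time bound in the third case.
\item We construct finite MEDS records, with $N=3$, on which that bound fails for the printed index. This construction is not used in the proof of the theorem.
\end{itemize}

\bpara{Notation.} We write $\PW_\Omega$ for the real square-integrable functions with spectrum in $[-\Omega,\Omega]$, and $\ind_S$ for the indicator of a set $S$. The ramp with corner at $\tau$ is $\rho_\tau(t)=\max\{t-\tau,0\}$. All references to the text of \cite{FB} are to its arXiv version.

\bpara{Scope and Organization.} Section~\ref{sec:model} recalls the encoder. Section~\ref{sec:recovery} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusions} concludes.

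\section{The Modulo Event-Driven Encoder}
\label{sec:model}

The encoder of \cite{FB} has two stages, of which the first performs the folding.

\begin{definition}[Modulo-Hysteresis]
Fix $0\leq h<\lambda$, put $\lambda_h=\lambda-h/2$, and let $g\in\PW_\Omega$ be observed from time $\tau_0$. The folding time $\tau_1$ is the first $t>\tau_0$ with $g(t)+\lambda\in2\lambda\Z$. Given $\tau_r$, its sign is $s_r=\operatorname{sign}(g(\tau_r)-g(\tau_{r-1}))$, and $\tau_{r+1}$ is the first $t>\tau_r$ with $g(t)-g(\tau_r)+hs_r\in2\lambda\Z$. The output is
\begin{equation}
\label{eq:fold}
x=g-2\lambda_h\sum_{r\geq1}s_r\ind_{[\tau_r,\infty)}.
\end{equation}
\end{definition}

The second stage is an ASDM with parameters $\delta>0$ and $b>\lambda$. It turns $x$ into strictly increasing trigger times $t_k$ through
\begin{equation}
\label{eq:asdm}
\int_{t_k}^{t_{k+1}}x(t)\,dt=(-1)^k\bigl(2\delta-b(t_{k+1}-t_k)\bigr).
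\end{equation}
Let $\Tm$ be any upper bound for the gaps $t_{k+1}-t_k$. When $|x|\leq\lambda$, one may take $\Tm=2\delta/(b-\lambda)$.

Let $X$ and $G$ be primitives of $x$ and $g$. By \eqref{eq:asdm}, the trigger times determine the samples $X(t_k)$ up to a common constant. By \eqref{eq:fold}, each fold contributes the ramp $-2\lambda_hs_r\rho_{\tau_r}$ to $X-G$.

\section{Fold Recovery from Modulo Event-Driven Data}
\label{sec:recovery}

\subsection{Nonuniform Differences and the Threshold}

The filter is the divided difference, defined by
\begin{equation}
\label{eq:D}
\D^0f[k]=f(t_k),\qquad
\D^nf[k]=\frac{\D^{n-1}f[k+1]-\D^{n-1}f[k]}{t_{k+n}-t_k}.
\end{equation}
Fix $N\geq2$. Directly from \eqref{eq:D}, $\D^Nf[k]$ is a linear combination of $f(t_k),\dots,f(t_{k+N})$ that vanishes for affine $f$. Its last coefficient is positive and its first is nonzero. A ramp is affine on each side of its corner, so
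\begin{equation}
\label{eq:local}
\D^N\rho_\tau[k]=0\quad\text{unless}\quad t_k<\tau<t_{k+N}.
\end{equation}

Put $\mu_l=\D^N\rho_{t_l}$ and $\beta_l=\mu_{l+1}$. These are the sequences $\mu_l^N,\beta_l^N$ of \cite{FB}. Indeed, $\mu_l^N$ is defined there by running the recursion \eqref{eq:D} from the order-two sequence $\ind_{\{l-1\}}(k)/(t_{k+2}-t_k)$, which equals $\D^2\rho_{t_l}[k]$, and $\beta_l^N$ is defined likewise with $l+1$ in place of $l$. We have
\begin{equation}
\label{eq:ends}
\mu_l[l-N+1]>0,\qquad \mu_l[l-1]\neq0.
\end{equation}
In the first difference only the last sample of $\rho_{t_l}$ is nonzero, and it is positive. In the second, after subtracting the affine function $t-t_l$, only the first sample is nonzero.

The threshold is built from the positive numbers
\begin{align*}
\phi_{0,l}&=\frac{|\mu_l[l-N+1]|\,|\beta_l[l-N+2]|}{|\mu_l[l-N+1]|+|\beta_l[l-N+2]|+|\mu_l[l-N+2]|},\\
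\phi_{1,l}&=\frac{|\beta_l[l]|\,|\mu_l[l-1]|}{|\beta_l[l]|+|\mu_l[l-1]|+|\beta_l[l-1]|}
\end{align*}
of \cite{FB}, and is given by
\begin{equation}
\label{eq:Psi}
\Psi[k]=\lambda_h\min\{\phi_{0,k+N-1},\ \phi_{0,k+N-2},\ \phi_{1,k},\ \phi_{1,k+1}\}.
\end{equation}
The formula printed in \cite[Lemma~2]{FB} has $\phi_{1,k-1}$ in place of $\phi_{1,k+1}$. We call that version $\Ppr$ and treat both.

\subsection{Estimating a Single Fold}

As in \cite{FB}, suppose that the record contains one fold, with sign $s_1\in\{\pm1\}$ and time $\tau_1\in[t_K,t_{K+1})$. Put $L=K-N+1$ and $\mathbb S_N=\{L,\dots,K\}$. Let $\mathbb I\supseteq\mathbb S_N$ be the set of indices that the decoder inspects. It may be all of $\Z$, as in \cite{FB}, or the indices available in a finite record. Then
\begin{equation}
\label{eq:data}
\D^NX[k]=\D^NG[k]-2\lambda_hs_1u[k]\quad(k\in\mathbb I),\qquad\text{where } u=\D^N\rho_{\tau_1}.
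\end{equation}
The following lemma (proof in Section~\ref{sec:proofs}) contains all that we need about $u$. Its first two inequalities involve no absolute values, which is why they also yield the sign.

\begin{lem}[Response to a Fold]
\label{lem:response}
The sequence $u$ vanishes outside $\mathbb S_N$, and
\[
u[L]\geq0,\qquad \max\{u[L],u[L+1]\}\geq\phi_{0,K},\qquad
\max\{|u[K-1]|,|u[K]|\}\geq\phi_{1,K}.
\]
\end{lem}

We can now state \cite[Theorem~1]{FB}, for both versions of the threshold.

\begin{theo}[Sign and Time of a Fold]
\label{th:main}
In the single-fold setting above, let $N\geq2$ and suppose that $|\D^NG[k]|<\Psi[k]$ for all $k\in\mathbb I$. Then the set
\[
\mathbb M_N=\{k\in\mathbb I:\ |\D^NX[k]|\geq\Psi[k]\}
\]
is finite and nonempty. With $k_m=\min\mathbb M_N$ and $k_M=\max\mathbb M_N$, we have
\[
s_1=-\operatorname{sign}\D^NX[k_m],
\]
and the following statements hold.
\begin{enumerate}
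\item If $k_M-k_m=N-1$, then $\widetilde\tau_1=\frac12(t_{k_M}+t_{k_M+1})$ satisfies $|\tau_1-\widetilde\tau_1|\leq\Tm/2$.
\item If $k_M-k_m=N-2$, then $\widetilde\tau_1=t_{k_M+1}$ satisfies $|\tau_1-\widetilde\tau_1|\leq\Tm$.
\item If $k_M-k_m=N-3$, then $\widetilde\tau_1=\frac12(t_{k_M+1}+t_{k_M+2})$ satisfies $|\tau_1-\widetilde\tau_1|\leq\Tm/2$.
\end{enumerate}
Moreover, $k_m\in\{L,L+1\}$ and $k_M\in\{K-1,K\}$, so one of the three cases occurs.

If $\Ppr$ replaces $\Psi$ in the hypothesis and in $\mathbb M_N$, then $\mathbb M_N$ is still finite and nonempty, the sign formula and statements 1) and 2) are unchanged, and statement 3) holds with the bound $3\Tm/2$.
\end{theo}

The proof uses the encoder only through \eqref{eq:data}. It therefore applies to any strictly increasing sampling times and any samples $G(t_k)$ that satisfy the hypothesis, including noisy ones. By \eqref{eq:local}, it also applies to one fold among several, provided that no other fold lies in $(t_k,t_{k+N})$ for any $k\in\mathbb I$.

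\subsection{The Index in the Threshold}

The last step in the proof of \cite[Lemma~2]{FB} needs the threshold to be at most $\lambda_h\phi_{1,K}$ at both $k=K-1$ and $k=K$. Formula \eqref{eq:Psi} ensures this, whereas $\Ppr[K-1]$ does not involve $\phi_{1,K}$. We therefore read the printed index as a misprint. The next result (proof in Section~\ref{sec:proofs}) shows that it matters.

The example is a finite record, which is the natural setting for a single fold. Indeed, an input in $\PW_\Omega$ tends to zero, so for $h>0$ a first fold from inside $(-\lambda,\lambda)$ is always followed by another.

\begin{prop}[Failure with the Printed Index]
\label{prop:example}
Let $N=3$ and $\Omega=1$. There are parameters with $0<h<\lambda\leq b-2\delta\Omega/\pi$, and arbitrarily long finite single-fold MEDS records of inputs in $\PW_\Omega$, with the following properties. The bound $|\D^3G[k]|<\Ppr[k]$ holds throughout, thresholding with $\Ppr$ leads to case 3), and $|\tau_1-\widetilde\tau_1|>\Tm/2$ for $\Tm=2\delta/(b-\lambda)$.
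\end{prop}

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:response}]
For $A,B>0$, $C\geq0$ and real $y$,
\begin{equation}
\label{eq:identity}
(B+C)\cdot Ay+A\cdot\bigl(B(1-y)-Cy\bigr)=AB.
\end{equation}
Thus $AB/(A+B+C)$ is a weighted average of $Ay$ and $B(1-y)-Cy$, and one of these two numbers is at least $AB/(A+B+C)$.

The claim about the support is \eqref{eq:local}. Write $\tau_1=pt_K+qt_{K+1}$ with $p,q\geq0$ and $p+q=1$. Each sample $\rho_\tau(t_k)$ is an affine function of $\tau\in[t_K,t_{K+1}]$, so
\begin{equation}
\label{eq:convex}
u=p\mu_K+q\beta_K.
\end{equation}
Also $\beta_K[L]=\mu_K[K]=0$ by \eqref{eq:local}.

At the left end take $(A,B,C)=(\mu_K[L],\,\beta_K[L+1],\,|\mu_K[L+1]|)$. Then
\[
u[L]=Ap,\qquad u[L+1]\geq B(1-p)-Cp,\qquad \phi_{0,K}=\frac{AB}{A+B+C}.
\]
At the right end take $(A,B,C)=(|\beta_K[K]|,\,|\mu_K[K-1]|,\,|\beta_K[K-1]|)$. Then
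\[
|u[K]|=Aq,\qquad |u[K-1]|\geq B(1-q)-Cq,\qquad \phi_{1,K}=\frac{AB}{A+B+C}.
\]
At both ends $A,B>0$ by \eqref{eq:ends}. Hence $u[L]\geq0$, and \eqref{eq:identity} gives the other two inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $Y=-s_1\D^NX$. By \eqref{eq:data}, the hypothesis reads
\begin{equation}
\label{eq:close}
|Y[k]-2\lambda_hu[k]|<\Psi[k],\qquad k\in\mathbb I.
\end{equation}
Since $u$ vanishes outside $\mathbb S_N$, we get $\mathbb M_N\subseteq\{L,\dots,K\}$. By Lemma~\ref{lem:response} and \eqref{eq:Psi}, there are $i\in\{L,L+1\}$ and $j\in\{K-1,K\}$ with $\lambda_hu[i]\geq\Psi[i]$ and $\lambda_h|u[j]|\geq\Psi[j]$. Together with $u[L]\geq0$ and \eqref{eq:close}, this gives
\[
Y[i]>\Psi[i],\qquad |Y[j]|>\Psi[j],\qquad Y[L]>-\Psi[L].
\]
So $i,j\in\mathbb M_N$, whence $k_m\in\{L,i\}$ and $k_M\in\{K-1,K\}$. By the first and third inequalities, a detection at $i$ or at $L$ has $Y>0$. Thus $Y[k_m]>0$, which is the sign formula.

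Case 1) forces $k_M=K$, and case 3) forces $k_M=K-1$. In both, $\widetilde\tau_1$ is the midpoint of $[t_K,t_{K+1}]$. In case 2) it is an endpoint of this interval. The interval contains $\tau_1$, so the three bounds follow.

With $\Ppr$, only the statements about $j$ are lost. The sign formula, $k_m\in\{L,L+1\}$ and $k_M\leq K$ remain. They force $k_M=K$ in case 1), $k_M\in\{K-1,K\}$ in case 2), and $k_M\in\{K-2,K-1\}$ in case 3). This gives the bounds $\Tm/2$, $\Tm$ and $3\Tm/2$.
\end{proof}

The theorem is now proved. The rest of this section concerns only the printed index.

\begin{proof}[Proof of Proposition~\ref{prop:example}]
We shift indices so that $K=0$ and the record starts at a negative even index. We first choose the trigger times and the fold, and then find an input that produces them.

\emph{1) Trigger times.} Let $b=2\delta=1/\epsilon$ with $\epsilon>0$ small. Prescribe the mean $\bar x_k=\D^1X[k]$ of $x$ on $[t_k,t_{k+1}]$ by
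\[
\bar x_k=0\ \ (k\leq-2),\qquad(\bar x_{-1},\bar x_0,\bar x_1)=(z,-7,-13),\qquad \bar x_k=-15\ \ (k\geq2).
\]
Equation \eqref{eq:asdm} then says that $t_{k+1}-t_k=(1+(-1)^k\epsilon\bar x_k)^{-1}$. At $\epsilon=0$ we have $6\D^3X[k]=\bar x_{k+2}-2\bar x_{k+1}+\bar x_k$, which is $z+1$ for $k=-1$ and $4$ for $k=0$. By the implicit function theorem, we can choose $z=3+O(\epsilon)$ so that $\D^3X[-1]=\D^3X[0]$. Call this common value $\xi$. As $\epsilon\to0$,
\begin{equation}
\label{eq:Xlimit}
6\bigl(\D^3X[-3],\dots,\D^3X[1]\bigr)\to(3,-13,4,4,2),
\end{equation}
and $\D^3X$ vanishes at all other indices.

\emph{2) Thresholds.} Put $P_l=t_{l+1}-t_{l-1}$ and $Q_l=t_{l+3}-t_l$. From \eqref{eq:D}, $\mu_l[l-2]=1/(P_lQ_{l-2})$ and $\mu_l[l-1]=-1/(P_lQ_{l-1})$. Writing $t_{k+1}-t_k=1+\epsilon\eta_k+O(\epsilon^2)$, we obtain
\begin{align*}
1/\phi_{0,l}&=P_{l+1}Q_{l-1}+(P_l+P_{l+1})Q_{l-2}\\
&=18+\epsilon(4\eta_{l-2}+9\eta_{l-1}+15\eta_l+8\eta_{l+1})+O(\epsilon^2),\\
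1/\phi_{1,l}&=P_lQ_{l-1}+(P_l+P_{l+1})Q_l\\
&=18+\epsilon(8\eta_{l-1}+15\eta_l+9\eta_{l+1}+4\eta_{l+2})+O(\epsilon^2).
\end{align*}
Here $(\eta_{-3},\dots,\eta_3)=(0,0,3,7,-13,15,-15)$, so the coefficients of $\epsilon$ are
\[
\begin{array}{cccccc}
1/\phi_{0,0}&1/\phi_{0,1}&1/\phi_{0,2}&1/\phi_{1,-2}&1/\phi_{1,-1}&1/\phi_{1,0}\\ \hline
28&0&16&55&56&72
\end{array}
\]
Put $\phi=\phi_{1,0}$. For small $\epsilon$ it is strictly smaller than the other five values, and therefore
\begin{equation}
\label{eq:gap}
\Ppr[0]/\lambda_h=\phi<\Ppr[-1]/\lambda_h.
\end{equation}
These ratios depend only on the trigger times.

\emph{3) The fold.} Let $s_1=1$. By \eqref{eq:convex}, $u[-2]=p/(P_0Q_{-2})$, $u[0]=-q/(P_1Q_0)$ and
\begin{equation}
\label{eq:right}
P_0Q_{-1}\,u[-1]+(P_0+P_1)Q_0\,u[0]=-1.
\end{equation}
For $0<\theta\leq\epsilon$, choose $\tau_1$ and $\lambda_h$ so that $u[0]=-(1-\theta)\phi$ and $\xi=(1-\theta)\lambda_h\phi$. As $\epsilon\to0$, we have $q\to1/3$, $\lambda_h\to12$, and $6\Ppr[k]\to4$ uniformly in $k$. We now check the bound on $\D^3G=\D^3X+2\lambda_hu$.
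\begin{itemize}
\item At $k=-3,-2,1$, the values $6\D^3G[k]$ tend to $3,3,2$, and $\D^3G$ vanishes outside $\{-3,\dots,1\}$. The bound holds at these indices for small $\epsilon$.
\item At $k=0$, we have $\D^3G[0]=-\xi$ and $0<\xi<\lambda_h\phi=\Ppr[0]$.
\item At $k=-1$, fix $\epsilon$ and let $\theta\to0$. The coefficients in \eqref{eq:right} sum to $1/\phi$, so $u[-1]\to-\phi$ and $\D^3G[-1]/\lambda_h\to-\phi$. By \eqref{eq:gap}, the bound holds for small $\theta$.
\end{itemize}
Since $\xi<\lambda_h\phi$, neither $-1$ nor $0$ is detected. By \eqref{eq:Xlimit}, $\mathbb M_3=\{-2\}$. This is case 3), with $\widetilde\tau_1=\frac12(t_{-1}+t_0)$. As $\epsilon\to0$, the error $\tau_1-\widetilde\tau_1$ tends to $\frac12+\frac13$. We take $\lambda=16$ and $h=2(\lambda-\lambda_h)$, so that $h\to8$ and $\Tm\to1$. For small $\epsilon$, the error exceeds $\Tm/2$ and the conditions on the parameters hold.

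\emph{4) The input.} Let $J=[t_{-2n},t_{2n}]$, with $n\geq3$ arbitrary. For $g\in C^1(J)$ put $x=g-2\lambda_h\ind_{[\tau_1,\infty)}$, and require that
\begin{itemize}
\item[(a)] $g(\tau_1)=\lambda$, and $x$ has mean $\bar x_k$ on each $[t_k,t_{k+1}]\subset J$;
\item[(b)] $g'(\tau_1)>0$, and $|x(t)|<\lambda$ for all $t\in J$.
\end{itemize}
Such functions exist because $|\bar x_k|<\lambda$ and $x(\tau_1)=h-\lambda\in(-\lambda,0)$. Each has exactly one fold in $J$, at $\tau_1$ and with sign $1$, and generates the chosen trigger times. Condition (a) consists of finitely many continuous linear equations, and (b) is an open condition on their solution set.

The restrictions of $\PW_1$ to $J$ are dense in $C^1(J)$. Indeed, polynomials are dense, and a polynomial $R$ of degree $d$ is the $C^1(J)$ limit, as $\kappa\to0$, of $R(t)(\sin(\kappa t)/(\kappa t))^{d+1}$, which lies in $\PW_1$ for $0<\kappa\leq1/(d+1)$. A dense subspace meets every closed affine subspace of finite codimension in a dense subset. Hence some $g\in\PW_1$ satisfies (a) and (b).
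\end{proof}

\section{Conclusions and Future Work}
\label{sec:conclusions}

\bpara{Summary of Results.} After integration, a fold is a ramp. At each end of the filtered ramp, a fixed weighted average of two entries (of their magnitudes, at the right end) has a lower bound that does not depend on where the fold lies between two triggers. When the filtered input stays below the threshold \eqref{eq:Psi}, this gives the sign and all three time bounds of \cite[Theorem~1]{FB}. With the printed threshold, the bound in case 3) holds with $3\Tm/2$ and can fail with $\Tm/2$ on finite records.

\bpara{Future Work.} It would be useful to know whether a similar average gives guarantees for event-driven samples when the folds have finite transition times, as in the models of \cite{FKB,BJ}.

\end{document}
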